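# Global Convergence of Learning in Zero-Sum Games with a Unique Equilibrium: Long Memory against a Memoryless, Discounting Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks whether memory can stop the cycling of standard learning algorithms in zero-sum games. Player X conditions on the last $n$ actions of player Y. Player Y has no memory, but its gradient includes the effect of its action on X's later responses, discounted by a factor $\gamma<1$. Both players use Follow the Regularized Leader with continuous, strongly convex regularizers, where Y's is separable and differentiable at positive probabilities. We prove that, in every zero-sum game with a unique Nash equilibrium, their stationary mixed strategies converge globally to it whenever $n\ge2$ and $n/\log n\ge K/(1-\gamma)^2$. The constant $K$ depends only on the payoff matrix. The result covers the replicator dynamics, and extends to multiplicative weights with a small constant step, from all fully mixed initial strategies. The key estimate shows that a long memory makes the accumulated effect of Y's foresight almost entirely stabilizing. For arbitrary zero-sum games, we also bound the long-run average exploitability of Y's current strategy. The undiscounted case is not covered.

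## 1 Introduction

Learning in games studies whether agents who adjust their strategies independently reach a Nash equilibrium. Zero-sum games are a basic case in which they may not. When a fully mixed equilibrium exists, Follow the Regularized Leader (FTRL), a class that contains the replicator dynamics, is recurrent [4]. In discrete time, the multiplicative weights update (MWU) moves away from such an equilibrium [5].

The usual remedy is to change the algorithm. Optimistic updates converge in the last iterate [6, 7, 8], and mutation gives convergence to a perturbed equilibrium [9]. A player who knows the game can steer a no-regret opponent to equilibrium [10]. No-swap-regret learners stay near equilibrium in most rounds of almost every symmetric zero-sum game, provided that they start identically [11].

Fujimoto, Ariu, and Abe proposed another route: keep the algorithm and give one player memory. They found that equal memories can cause divergence [3], whereas unequal memories give local convergence in two-action games [2]. In [1], they studied a player who recalls one action of a memoryless opponent and proved global convergence in matching pennies. They left two questions. Does memory asymmetry give global convergence in general zero-sum games? Can the analysis be extended to general FTRL?

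The obstacle is the foresight of the memoryless player, whose gradient includes its influence on the other's future actions. This influence is stabilizing when a certain matrix is positive definite [1]. With two actions, definiteness reduces to the sign of one monotone quantity. With more actions, the monotone quantities of [1] do not imply it.

This study answers both questions affirmatively for games with a unique equilibrium, provided that the memory is long relative to the opponent's foresight. In particular, every discount factor below one is overcome by a finite memory, whose length does not depend on the regularizers, the learning rates, or the initial strategies (Thm. 3 and Cor. 1). The same memory makes MWU converge with a small constant step (Thm. 5). Without uniqueness, we obtain an approximate guarantee that is uniform over bounded payoff matrices (Thm. 4). We do not settle the conjecture of [1] in its original form, which has one round of memory and no discounting.

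Several ingredients come from earlier work. Regret conditional on histories goes back to [12], and the sum of divergences over memory states is from [1]. The use of richer deviations to control fluctuations also appears in [11]. Thm. 4 adapts the analysis of learning against a best responder [13]. The main new ingredient is Thm. 2, which controls the accumulated influence without any positive definiteness.

## 2 Preliminary

### 2.1 Settings

Players X and Y have $m_X$ and $m_Y$ actions. When they choose $i$ and $j$, Y pays $u_{ij}$ to X, and we write $U=(u_{ij})$. We assume that $|u_{ij}|\le1$ and that the game has value $0$. This loses no generality, because shifting the payoffs does not affect the dynamics and scaling them only rescales time. Throughout, $|\cdot|$ is the $\ell^1$ norm and $p(A):=\sum_{a\in A}p_a$.

Y uses a mixed strategy $y$. X observes the state $s=(j_1,\dots,j_n)$, where $j_k$ is Y's action $k$ rounds ago, and uses a mixed strategy $x_s$ in that state. The collection $X=(x_s)_s$ is a reactive-$n$ strategy [14].

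### 2.2 Stationary State and Discounted Gradient

State $s$ has stationary probability $P_y(s)=\prod_ky_{j_k}$. X's stationary strategy and expected payoff are

$$x^{\rm st}=\sum_sP_y(s)x_s,\qquad u^{\rm st}(X,y)=x^{\rm st}\cdot Uy .$$

Let $x^{k,j}$ be the mean of $x_s$ when $j_k$ is set to $j$ and the other entries are drawn independently from $y$. Then $x^{\rm st}=\sum_jy_jx^{k,j}$ for every $k$.

X's action does not affect later states, so its gradient in state $s$ is $P_y(s)Uy$. Y's action affects the present round and the next $n$ rounds. If Y gives weight $\gamma_k\in[0,1]$ to the loss $k$ rounds ahead, its gradient is

$$g_j=(U^{\rm T}x^{\rm st})_j+\sum_{k=1}^n\gamma_k\,x^{k,j}\cdot Uy .\tag{1}$$

We call $\tau:=\sum_{k=1}^n\gamma_k$ the *foresight* of Y.

Ordinary discounting corresponds to $\gamma_k=\gamma^k$, as in discounted policy gradients [15]. To see this, let Y's past actions follow $y$ and let Y use $y'$ from round $0$ onward. At $y'=y$, the derivative of its expected loss in round $t$ with respect to $y'_j$ is $(U^{\rm T}x^{\rm st})_j+\sum_{k\le\min(t,n)}x^{k,j}\cdot Uy$. Averaging with weights $(1-\gamma)\gamma^t$ gives Eq. (1). The model of [1] is $n=1$ and $\gamma_1=1$.

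### 2.3 Nash Equilibrium

The exploitability of $y$ is $\varphi(y):=\max_i(Uy)_i\ge0$. Every zero-sum game has a strictly complementary equilibrium $(x^*,y^*)$ [16]. That is, its supports $I$ and $J$ satisfy

$$\begin{aligned}(Uy^*)_i&=0\ \ (i\in I),&(Uy^*)_i&<0\ \ (i\notin I),\\ (U^{\rm T}x^*)_j&=0\ \ (j\in J),&(U^{\rm T}x^*)_j&>0\ \ (j\notin J).\end{aligned}\tag{2}$$

We do not assume full support. The games with a unique equilibrium form an open and dense set [16].

With $d:=y-y^*$, we measure the distance from equilibrium by

$$\Gamma:=\psi(|d|)+y(J^c)+x^{\rm st}(I^c),\qquad \psi(a):=\min\{a,\sqrt n\,a^2\}.$$

Note that $|d|^2\le2\Gamma$.

### 2.4 Learning Algorithm: Follow the Regularized Leader

Let $q_s(t):=\int_0^tP_y(s)Uy\,dt'$ be X's cumulative gradient in state $s$. FTRL is defined by

$$x_s(t)=\arg\max_x\{x\cdot q_s(t)-h_s(x)\},\qquad y(t)=\arg\min_{y'}\Big\{y'\cdot\int_0^tg\,dt'+h_Y(y')\Big\}.\tag{3}$$

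All regularizers are continuous and strongly convex on their simplices. We also assume $h_Y(y)=\sum_j\theta_j(y_j)$, where each $\theta_j$ is continuously differentiable on $(0,1]$.

Learning rates and initial scores are absorbed into the regularizers. The Kullback–Leibler (KL) divergence from a fully mixed initial strategy gives the replicator dynamics. The squared Euclidean distance gives gradient descent-ascent with lazy projection. By strong convexity, strategies are Lipschitz functions of cumulative gradients. Hence Eq. (3) has a unique global solution, which is Lipschitz in time.

## 3 Theory on Learning Dynamics

This section first isolates the properties of FTRL that we need. We then estimate two quantities: the gain that X obtains from memory, and the influence that Y has on X.

### 3.1 Three Properties of Learning

**Definition 1 (Slack).** A measurable path $(X(t),y(t))$ has *slack $\sigma$ on $[0,T]$* if there are nonnegative $\sigma_s$ and $\sigma_Y$ with $\sigma_Y+\sum_s\sigma_s\le\sigma$ such that, for all states $s$, mixed strategies $z$ and $y'$, and times $t\le T$,

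$$\int_0^TP_y(s)\,(z-x_s)\cdot Uy\,dt'\le\sigma_s,\tag{RX}$$

$$\int_0^T(y-y')\cdot g\,dt'\le\sigma_Y,\tag{RY}$$

$$(z-x_s(t))\cdot q_s(t)\le\sigma_s.\tag{L}$$

The first two conditions bound regret. The third says that X nearly follows the leader, much like the mean-based learners of [17]. The next lemma is standard (cf. [18]; see Appendix A.1).

**Lemma 1 (Bounded slack).** FTRL has slack $\sigma$ on every $[0,T]$, where $\sigma$ is the sum of $\max h-\min h$ over all the regularizers.

### 3.2 Divergence from a Testing Strategy

Define the *influence* of Y at lag $k$ by

$$S_k:=\sum_jd_j\,x^{k,j}\cdot Uy .$$

For $n=1$ and a fully mixed equilibrium, this is the quadratic form $d^{\rm T}X^{\rm T}Ud$ studied in [1]. Our first theorem shows that only a negative influence can keep the players away from equilibrium (see Appendix A.2 for the full proof).

**Theorem 1 (Gain from memory).** Suppose that Y has a unique minimax strategy. There is $c>0$, depending only on $U$, such that every path with slack $\sigma$ on $[0,T]$ satisfies

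$$c\int_0^T\Gamma\,dt+\sum_{k=1}^n\gamma_k\int_0^TS_k\,dt\le\sigma .$$

*Proof Sketch.* We construct a fixed strategy $Z=(z_s)_s$ that uses the remembered actions to test which actions in $I$ pay more. It satisfies $u^{\rm st}(Z,y)-x^{\rm st}\cdot Uy^*\ge c\Gamma$. We then add X's regret against $Z$ to Y's regret against $y^*$. ∎

The players do not need to know $Z$ or $y^*$. For the replicator dynamics, the argument says that the divergence

$$D=\sum_sD_{\rm KL}(z_s\|x_s)+D_{\rm KL}(y^*\|y)$$

satisfies $\dot D\le-c\Gamma-\sum_k\gamma_kS_k$. The divergence of [1] uses $x^*$ in place of $z_s$.

### 3.3 Accumulated Influence

The second theorem is the main estimate of this study (see Appendix A.3 for the full proof). Put

$$\lambda:=\sqrt{10\log n/n}.$$

**Theorem 2 (Almost nonnegative influence).** Suppose that $n\ge2$ and $\lambda\le1$. There is $C$, depending only on $U$ and the equilibrium in Eq. (2), such that every path with slack $\sigma$ on $[0,T]$ satisfies

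$$\int_0^TS_k\,dt\ge-C\lambda\int_0^T\Gamma\,dt-n\sigma\qquad(k=1,\dots,n).$$

*Proof Sketch.* Fix the $n-1$ remembered actions other than $j_k$ and call them $r$. What remains is an ordinary reactive strategy. By (L), it does almost as well on past data as any mixture of its responses that ignores $j_k$. Its influence is therefore almost nonnegative on average over the past values of $y$ that generated $r$. A long record $r$ identifies $y$ to within $\lambda$, so these values are usually close to the present one.

Times spent near equilibrium need separate care. They rarely generate a distant record, but their total duration is unbounded. We choose the mixture so that their first-order contribution cancels exactly. ∎

### 3.4 Global Behavior by Two Estimates

**Memory makes deviations costly:** Thm. 1 charges the players $c\Gamma$ per unit time for being away from equilibrium. This charge must be covered by the finite slack or by negative influence.

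**Long memory limits the compensation:** By Thm. 2, negative influence covers at most a fraction $C\lambda\tau/c$ of the charge, up to a constant. This fraction is below one when $n/\log n$ is large relative to $\tau^2$.

**Remark:** The influence term in Eq. (1) need not be small. If X initially reacts only to the latest action, this term can be of order one for every $n$. Thus Thm. 2 depends on what X learns, and does not follow from memory length alone.

## 4 Application: Global Convergence

### 4.1 Games with a Unique Equilibrium

The two estimates give our main result (see Appendix A.4 for the full proof).

**Theorem 3 (Global convergence).** Suppose that Y has a unique minimax strategy $y^*$. There is $K$, depending only on $U$, such that the following hold whenever

$$n\ge2\quad\text{and}\quad\frac n{\log n}\ge K(1+\tau)^2.\tag{4}$$

1. Every path with slack $\sigma$ on $[0,T]$ satisfies $\int_0^T\Gamma\,dt\le K(1+n\tau)\sigma$.
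2. Every FTRL trajectory satisfies $y(t)\to y^*$.
3. If the Nash equilibrium is unique, every FTRL trajectory also satisfies $x^{\rm st}(t)\to x^*$.

*Proof Sketch.* Thms. 1 and 2 give part 1. For FTRL, $\Gamma$ is then integrable and uniformly continuous, so it tends to zero. Convergence of $y$ forces Y to become indifferent among its equilibrium actions, which determines the limit of $x^{\rm st}$. ∎

As in [1], convergence for X refers to its stationary strategy. Its action may continue to depend on the state.

**Corollary 1 (Every discount factor below one).** In a zero-sum game with a unique equilibrium, every FTRL trajectory satisfies $(x^{\rm st},y)\to(x^*,y^*)$ in each of the following cases:

- $\gamma_k=\gamma^k$ with $\gamma<1$, and $n\ge2$ satisfies $n/\log n\ge K/(1-\gamma)^2$.
- $\gamma_k=O(k^{-a})$ for some $a>1/2$, and $n$ is sufficiently large. This includes hyperbolic discounting.

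*Proof.* In the first case, $1+\tau\le1/(1-\gamma)$. In the second, $(1+\tau)^2=o(n/\log n)$. ∎

### 4.2 Arbitrary Zero-Sum Games

Degenerate games, such as coupled matching pennies with a continuum of equilibria [1], are outside Thm. 3. The following bound applies to them as well (see Appendix A.5 for the full proof).

**Theorem 4 (Uniform bound).** Let $U$ be any matrix with entries in $[-1,1]$ and let $n\ge1$. If (RX) and (RY) hold with $\sigma_Y+\sum_s\sigma_s\le\sigma$, and $\bar x:=\frac1T\int_0^Tx^{\rm st}dt$, then

$$\frac1T\int_0^T\varphi(y(t))\,dt-\min_j(U^{\rm T}\bar x)_j\le(1+\tau)\left(\sqrt{\frac{2\log m_X}n}+\frac\sigma T\right).$$

*Proof Sketch.* X earns almost as much as the best response to the remembered sample. Hence no change in a remembered action can raise X's payoff by much on average. ∎

Here the exploitability is evaluated before averaging over time. When the bound is small, Y's current strategy is therefore nearly optimal at most times. Memoryless learning guarantees this only for Y's average strategy.

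### 4.3 Example: Four-Action Matching

The quadratic dependence in Eq. (4) is optimal, up to the logarithm, for the class of paths in Def. 1 (see Appendix A.6 for the proof).

**Proposition 1 (Sharpness for paths with bounded slack).** Let $U$ be the $4\times4$ identity matrix, which has a unique equilibrium. If $n$ is odd and $\tau\ge32\sqrt n$, there is a path whose slack is bounded in $T$ and on which $\max_i(Uy)_i$ always exceeds the value by at least $1/4$.

This path is not generated by FTRL. The proposition shows that a linear memory bound, or a treatment of $\gamma=1$, would require further properties of the algorithm.

## 5 Conclusion

This study showed that a finite memory makes FTRL converge globally against a memoryless, discounting opponent in every zero-sum game with a unique equilibrium. Neither player modifies the learning rule, and no separation of learning rates is required. The proof replaces positive definiteness by an estimate on accumulated influence.

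The results have three limitations. They do not cover the undiscounted gradient, for which $\tau=n$. They are only approximate when Y has several minimax strategies. Finally, $\sigma$ is a sum over $m_Y^n$ states, so our bounds do not imply fast convergence.

## References

[1] Y. Fujimoto, K. Ariu, K. Abe. Global behavior of learning dynamics in zero-sum games with memory asymmetry. AAMAS, 2025. arXiv:2405.14546.

[2] Y. Fujimoto, K. Ariu, K. Abe. Memory asymmetry creates heteroclinic orbits to Nash equilibrium in learning in zero-sum games. AAAI, 2024.

[3] Y. Fujimoto, K. Ariu, K. Abe. Learning in multi-memory games triggers complex dynamics diverging from Nash equilibrium. IJCAI, 2023.

[4] P. Mertikopoulos, C. Papadimitriou, G. Piliouras. Cycles in adversarial regularized learning. SODA, 2018.

[5] J. Bailey, G. Piliouras. Multiplicative weights update in zero-sum games. EC, 2018.

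[6] C. Daskalakis, I. Panageas. Last-iterate convergence: Zero-sum games and constrained min-max optimization. ITCS, 2019.

[7] C.-Y. Wei, C.-W. Lee, M. Zhang, H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. ICLR, 2021.

[8] H. Hadiji, S. Sachs. Stability and convergence of optimistic exponential weights with asymmetric step sizes in bimatrix games. arXiv:2607.07517, 2026.

[9] K. Abe, M. Sakamoto, A. Iwasaki. Mutation-driven follow the regularized leader for last-iterate convergence in zero-sum games. UAI, 2022.

[10] L. C. Dinh, T.-D. Nguyen, A. Zemkoho, L. Tran-Thanh. Last round convergence and no-dynamic regret in asymmetric repeated games. ALT, 2021.

[11] R. Paes Leme, G. Piliouras, J. Schneider. Convergence of no-swap-regret dynamics in self-play. NeurIPS, 2024.

[12] D. Fudenberg, D. Levine. Conditional universal consistency. Games and Economic Behavior, 1999.

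[13] M. Johanson, N. Bard, N. Burch, M. Bowling. Finding optimal abstract strategies in extensive-form games. AAAI, 2012.

[14] N. Glynatsi, E. Akin, M. Nowak, C. Hilbe. Conditional cooperation with longer memory. PNAS, 2024.

[15] J. Baxter, P. Bartlett. Infinite-horizon policy-gradient estimation. JAIR, 2001.

[16] H. Bohnenblust, S. Karlin, L. Shapley. Solutions of discrete, two-person games. Contributions to the Theory of Games I, 1950.

[17] M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Selling to a no-regret buyer. EC, 2018.

[18] J. Kwon, P. Mertikopoulos. A continuous-time approach to online optimization. Journal of Dynamics and Games, 2017.

# Appendix

## A Proofs

We write $w:=Uy$ and $G:=\int_0^T\Gamma\,dt$. In this section, $c$ and $C$ are positive constants that depend only on $U$ and the equilibrium in Eq. (2). They may change from line to line.

We use two standard sampling bounds. Let $\hat y$ be the empirical distribution of $N$ independent draws from $y$, and let $b$ be a best response to $\hat y$. Then

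$$\Pr(|\hat y-y|>\lambda)\le2^{m_Y}e^{-N\lambda^2/2},\qquad \mathbb E[\varphi(y)-w_b]\le\sqrt{2\log m_X/N}.\tag{5}$$

The first follows from Hoeffding's inequality and $|\hat y-y|=2\max_A(\hat y(A)-y(A))$. For the second, $\varphi(y)\le\mathbb E[(U\hat y)_b]$, so the left side is at most $\mathbb E\max_i(U\hat y-w)_i$. The sub-Gaussian maximal inequality then applies.

### A.1 Proof of Lemma 1

Condition (L) follows directly from the optimality of $x_s(t)$ in Eq. (3). Let $h_s^*(q)=\max_x\{x\cdot q-h_s(x)\}$. Since $\nabla h_s^*(q_s)=x_s$,

$$\int_0^Tx_s\cdot\dot q_s\,dt=h_s^*(q_s(T))-h_s^*(0)\ge z\cdot q_s(T)-h_s(z)+\min h_s .$$

This gives (RX). The same argument gives (RY). ∎

### A.2 Proof of Thm. 1

**Step 1: an error bound.** Let $v$ be a vector with zero sum, supported on $J$, such that $Uv$ is constant on $I$. By Eq. (2), this constant is $x^*\cdot Uv=0$, and $y^*+\epsilon v$ is a minimax strategy for small $\epsilon$. Uniqueness gives $v=0$. By equivalence of norms,

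$$|d|\le C\max\{y(J^c),\omega\},\qquad\omega:=\max_{i,i'\in I}(w_i-w_{i'}).$$

The function $\psi$ is increasing, with $\psi(a)\le a$ and $\psi(Ca)\le C^2\psi(a)$ for $C\ge1$. Hence

$$\psi(|d|)\le C\big(y(J^c)+\psi(\omega)\big).\tag{6}$$

**Step 2: majority tests.** For odd $N=2l+1$, let $M_N(a)$ be the expected sign of a sum of $N$ independent $\pm1$ variables with mean $a$. This function is odd, and

$$M_N'(a)=N\binom{2l}l4^{-l}(1-a^2)^l .$$

We have $1/(2\sqrt N)\le\binom{2l}l4^{-l}\le1/\sqrt N$, and $(1-a^2)^l\ge1/2$ when $a^2\le1/N$. Therefore

$$\tfrac14\min\{1,\sqrt N a\}\le M_N(a)\le\sqrt N a\qquad(0\le a\le1).\tag{7}$$

Let $N\ge n/2$ be the largest odd integer not exceeding $n$. For $i<i'$ in $I$, let $\kappa_{ii'}(s)$ be the expected sign of a sum of $N$ independent $\pm1$ variables, the $k$-th having mean $(u_{ij_k}-u_{i'j_k})/2$. With unit vectors $e_i$, define

$$z_s:=x^*+\alpha\sum_{i<i'\text{ in }I}\kappa_{ii'}(s)(e_i-e_{i'}),\qquad\alpha:=\min_{i\in I}x_i^*/m_X .$$

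Each $z_s$ is a mixed strategy. When $s$ follows $P_y$, the variables defining $\kappa_{ii'}$ are independent with common mean $(w_i-w_{i'})/2$. Thus

$$u^{\rm st}(Z,y)=x^*\cdot w+\alpha\sum_{i<i'\text{ in }I}(w_i-w_{i'})M_N\Big(\frac{w_i-w_{i'}}2\Big)\ge c\big(y(J^c)+\psi(\omega)\big),$$

by Eqs. (2) and (7). Eq. (2) also gives $-x^{\rm st}\cdot Uy^*\ge c\,x^{\rm st}(I^c)$. Together with Eq. (6),

$$u^{\rm st}(Z,y)-x^{\rm st}\cdot Uy^*\ge c\Gamma .\tag{8}$$

**Step 3: adding regrets.** Eq. (1) gives

$$d\cdot g=u^{\rm st}(X,y)-x^{\rm st}\cdot Uy^*+\sum_k\gamma_kS_k .$$

Add (RY) with $y'=y^*$ to (RX) with $z=z_s$ for all $s$. The terms $u^{\rm st}(X,y)$ cancel, and Eq. (8) proves the theorem. ∎

### A.3 Proof of Thm. 2

Fix $k$. Write a state as $(r,j)$, where $j=j_k$ and $r$ lists the other $n-1$ entries. Let $P_y(r)$ be the probability of $r$ and $\hat y_r$ its empirical distribution. Since $n^{-1/2}\le\lambda$, Eq. (5) gives

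$$\sum_{r:\,|\hat y_r-y|>\lambda}P_y(r)\le2^{m_Y}n^{-5/2}\le C\lambda^5\qquad\text{for all }y.\tag{9}$$

Also, $\psi(|d|)=|d|$ whenever $|d|\ge\lambda$.

**Step 1: Y's actions outside the support.** Let $y'|_J$ denote $y'$ with its entries outside $J$ set to zero, and put

$$\delta(y'):=y'|_J-y'(J)\,y^* .$$

Then $\delta(y^*)=0$. For mixed strategies $y'$ and $y''$, we have $|y'(J)-y''(J)|=|y'(J^c)-y''(J^c)|$, so $|\delta(y')-\delta(y'')|\le|y'-y''|$. Define

$$F_r:=\sum_{j\in J}\delta_j(y)\,x_{rj}\cdot w .$$

Since $d=\delta(y)+y|_{J^c}-y(J^c)y^*$ and $x_{rj}\cdot w\le\varphi(y)$,

$$S_k\ge\sum_rP_y(r)F_r-\sum_r\sum_{j\notin J}P_y(r)y_j\big(\varphi(y)-x_{rj}\cdot w\big).$$

In each state $(r,j)$ with $j\notin J$, apply (RX) with a best response to $\hat y_r$. By Eq. (5), the integral of the last sum is at most $\sigma+C\lambda\int_0^Ty(J^c)dt$. Hence

$$\int_0^TS_k\,dt\ge\int_0^T\sum_rP_y(r)F_r\,dt-C\lambda G-\sigma .\tag{10}$$

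**Step 2: X's actions outside the support.** Put $\beta_r:=\max_{j\in J}x_{rj}(I^c)$. By Eq. (2), for $j\in J$ and every mixed strategy $y'$,

$$|x_{rj}\cdot Uy'|\le\beta_r+|y'-y^*|.\tag{11}$$

Moreover,

$$\sum_rP_y(r)\beta_r\le C\Gamma.\tag{12}$$

To see this, let $p=\min_{j\in J}y_j^*$. If $|d|\le p$, then $y_j\ge p/2$ on $J$, and the sum is at most $2x^{\rm st}(I^c)/p$. Otherwise $\Gamma\ge p^2$, while the sum is at most one.

**Step 3: two direct cases.** We divide the pairs $(t,r)$ in Eq. (10) into three cases.

First, suppose $|d(t)|\le3\lambda$. Then $|d|^2\le3\lambda\psi(|d|)$, and Eq. (11) gives

$$F_r\ge-|d|(\beta_r+|d|)\ge-3\lambda(\beta_r+\Gamma).$$

By Eq. (12), these pairs contribute at least $-C\lambda G$.

Second, suppose $|d(t)|>3\lambda$ and $|y(t)-\hat y_r|>\lambda$. Then $F_r\ge-|d|\ge-\Gamma$. By Eq. (9), these pairs contribute at least $-C\lambda^5G$.

**Step 4: comparison with the past.** In the remaining case,

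$$|d(t)|>3\lambda,\qquad|y(t)-\hat y_r|\le\lambda,\qquad\text{and hence}\quad|\hat y_r-y^*|>2\lambda .\tag{13}$$

Fix such a pair. In this step, $x_{rj}$, $F_r$, $\beta_r$, $y$ and $d$ are evaluated at time $t$. For $t'\le t$, write $y'=y(t')$ and $d'=y'-y^*$. Let $\mu$ be the measure $P_{y'}(r)\,dt'$ on $[0,t]$. Partition this interval into

$$\mathcal M=\{t':|y'-\hat y_r|\le\lambda\},\qquad\mathcal Q=\{t':|d'|\le\lambda\},$$

and the remainder $\mathcal O$. The first two sets are disjoint by Eq. (13).

Define a mixed strategy supported on $J$ by

$$\tilde y:=\frac{\int_{\mathcal Q}y'|_J\,d\mu}{\int_{\mathcal Q}y'(J)\,d\mu},$$

with $\tilde y:=y^*$ if $\mu(\mathcal Q)=0$. On $\mathcal Q$ we have $y'(J)\ge1/2$. Thus, when $\mu(\mathcal Q)>0$,

$$|\tilde y-y^*|\le\frac2{\mu(\mathcal Q)}\int_{\mathcal Q}|d'|\,d\mu\le2\lambda.\tag{14}$$

Put

$$\tilde\delta(y'):=y'|_J-y'(J)\tilde y,\qquad f(y'):=\sum_{j\in J}\tilde\delta_j(y')\,x_{rj}\cdot Uy' .$$

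Then $|\tilde\delta(y')-\delta(y')|\le|\tilde y-y^*|$ and $\int_{\mathcal Q}\tilde\delta(y')\,d\mu=0$.

Apply (L) in the states $(r,j)$, $j\in J$, with the common comparison strategy $z=\sum_{j\in J}\tilde y_jx_{rj}$. Since $q_{rj}(t)=\int y'_jUy'\,d\mu$, summing over $j\in J$ gives

$$\int f(y')\,d\mu\ge-\sigma_r,\qquad\sigma_r:=\sum_j\sigma_{(r,j)}.\tag{15}$$

We bound the left side from above on each of the three sets.

- On $\mathcal M$, we have $|y'-y|\le2\lambda$ and $|\tilde\delta(y')-\delta(y)|\le4\lambda$. Eqs. (11) and (13) give
$$f(y')\le F_r+4\lambda(\beta_r+|d|+2\lambda)+2\lambda|d|\le F_r+4\lambda\beta_r+9\lambda|d| .$$

- On $\mathcal Q$, the integral of $\tilde\delta$ vanishes, so we may replace $Uy'$ by $Ud'$. Eq. (14) and the Cauchy–Schwarz inequality give
$$\int_{\mathcal Q}f\,d\mu\le\int_{\mathcal Q}\big(|d'|+|\tilde y-y^*|\big)|d'|\,d\mu\le3\int_{\mathcal Q}|d'|^2d\mu .$$

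- On $\mathcal O$, we have $f\le2\le2|d'|^2/\lambda^2$.

Define

$$A_r(t):=\int_0^t\mathbf 1\{|y'-\hat y_r|\le\lambda\}P_{y'}(r)\,dt',$$

$$E_r:=\sigma_r+\frac3{\lambda^2}\int_0^T\mathbf 1\{|y'-\hat y_r|>\lambda\}\,|d'|^2P_{y'}(r)\,dt' .$$

Eq. (15) now gives $A_r(t)\,(F_r+4\lambda\beta_r+9\lambda|d|)\ge-E_r$. We also have $F_r\ge-2$. Whenever $A_r(t)>0$, it follows that

$$F_r+4\lambda\beta_r+9\lambda|d|\ge-\min\{2,E_r/A_r(t)\}\ge-\sqrt{2E_r/A_r(t)} .\tag{16}$$

**Step 5: summation.** Integrate Eq. (16) with weight $P_y(r)\,dt$ over the pairs satisfying Eq. (13). On these pairs, the weight equals $dA_r(t)$, so times with $A_r(t)=0$ have zero weight. The terms $4\lambda\beta_r+9\lambda|d|$ contribute at most $C\lambda G$. For the square root,

$$\int_0^T\sqrt{2E_r/A_r}\,dA_r=2\sqrt{2E_rA_r(T)}\le\lambda^2A_r(T)+\frac{2E_r}{\lambda^2}.$$

Only records with $|\hat y_r-y^*|>2\lambda$ occur. For these records, $A_r$ grows only when $|d|>\lambda$, and hence only when $\Gamma>\lambda$. The sum of their $A_r(T)$ is therefore at most $G/\lambda$. By Eq. (9) and $|d|^2\le2\Gamma$, we also have $\sum_rE_r\le\sigma+C\lambda^3G$.

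The third case thus contributes at least $-C\lambda G-2\sigma/\lambda^2$. Adding Step 3 and using Eq. (10), we obtain

$$\int_0^TS_k\,dt\ge-C\lambda G-3\sigma/\lambda^2\ge-C\lambda G-n\sigma.\qquad∎$$

### A.4 Proof of Thm. 3

Let $c$ and $C$ be the constants of Thms. 1 and 2. Choose $K\ge\max\{10,2/c\}$ so large that Eq. (4) implies $C\lambda\tau\le c/2$. The two theorems give

$$cG\le\sigma+\tau(C\lambda G+n\sigma)\le\tfrac c2G+(1+n\tau)\sigma,$$

which proves part 1.

For FTRL, Lemma 1 and part 1 show that $\Gamma$ is integrable on $[0,\infty)$. It is also uniformly continuous, so $\Gamma\to0$. This proves part 2 and shows that $x^{\rm st}(I^c)\to0$.

For part 3, take $j,j'\in J$. For large $t$, both actions have positive probability, and Eq. (3) gives

$$\theta_j'(y_j(t))-\theta_{j'}'(y_{j'}(t))=-\int_0^t(g_j-g_{j'})\,dt' .$$

The left side converges and the integrand is uniformly continuous. Barbalat's lemma yields $g_j-g_{j'}\to0$. For $j\in J$, we also have

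$$|x^{k,j}\cdot w|\le x^{\rm st}(I^c)/y_j+|d|\to0 .$$

Consequently, every limit point $x$ of $x^{\rm st}$ is supported on $I$ and makes $U^{\rm T}x$ constant on $J$. This constant is $x\cdot Uy^*=0$. By Eq. (2), $x^*+\epsilon(x-x^*)$ is a maximin strategy for small $\epsilon>0$. Uniqueness gives $x=x^*$. ∎

### A.5 Proof of Thm. 4

This proof does not use the normalization of the value. In each state, apply (RX) with a best response to the empirical distribution of that state. Eq. (5) gives

$$\int_0^T\big(\varphi(y)-u^{\rm st}\big)dt\le T\sqrt{2\log m_X/n}+\sum_s\sigma_s .$$

Since $y\cdot g=(1+\tau)u^{\rm st}$ and $x^{k,j}\cdot w\le\varphi(y)$, every $j$ satisfies

$$y\cdot g-g_j\ge\varphi(y)-(U^{\rm T}x^{\rm st})_j-(1+\tau)\big(\varphi(y)-u^{\rm st}\big).$$

By (RY), the integral of the left side is at most $\sigma_Y$. Combining the two bounds and choosing $j$ to minimize $(U^{\rm T}\bar x)_j$ proves the claim. ∎

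### A.6 Proof of Prop. 1

Shifting the payoffs does not affect Def. 1, so we work with the identity matrix, whose value is $1/4$. Let $a=1/(4\sqrt n)$. Y cycles through the four strategies

$$\Big(\tfrac{1\pm a}2,\tfrac{1\mp a}2,0,0\Big),\qquad\Big(0,0,\tfrac{1\pm a}2,\tfrac{1\mp a}2\Big),$$

using each for one unit of time. Thus $\max_i(Uy)_i\ge1/2$ at all times.

In a state belonging to $\{1,2\}^n$ or $\{3,4\}^n$, X plays the majority action. This action has the largest cumulative payoff over each full period. All other states have probability zero throughout, and in them X plays the best response to the current $y$. Hence (RX) and (L) hold with constants independent of $T$.

By Eq. (7), $u^{\rm st}=\frac12+\frac a2M_n(a)\le\frac12+\frac a8$. Therefore $y\cdot g\le1+\tau(\frac12+\frac a8)$.

Fix $j$ and $k$, and note that $n\ge\tau>1$. In the two phases with $y_j=0$, we have $x^{k,j}\cdot w=\frac{1+a}2$. Over the other two phases, its average is at least $\frac12$, because majority is monotone. The period average of $g_j$ is thus at least $\tau(\frac12+\frac a4)$. Since $\tau a/8\ge1$, Y's regret over each period is nonpositive. This gives (RY) with a constant independent of $T$. ∎

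## B Extension to Discrete Time

We now consider MWU with a constant step $\eta$:

$$x_{i|s}^{t+1}\propto x_{i|s}^t\exp\big(\eta P_{y^t}(s)(Uy^t)_i\big),\qquad y_j^{t+1}\propto y_j^t\exp(-\eta g_j^t).$$

**Theorem 5 (Global convergence of MWU).** Suppose that the Nash equilibrium is unique and Eq. (4) holds. There is $\eta_0>0$, depending only on $U$ and $n$, such that for $0<\eta\le\eta_0$, MWU satisfies $(x^{\rm st},y)\to(x^*,y^*)$ from all fully mixed initial strategies.

*Proof.* In this proof, $C$ may depend on $U$ and $n$. Extend the iterates to a path that is constant on each $[t,t+1)$. Let $T$ be an integer, so that $G=\sum_{t<T}\Gamma_t$. At step $t$, put

$$a_t:=\sum_sP_y(s)^2\,{\rm Var}_{x_s}(w),\qquad b_t:={\rm Var}_y(g).$$

**Slack.** Assume $2\eta(1+n)\le1$. The inequality $\log\mathbb Ee^\xi\le\mathbb E\xi+{\rm Var}\,\xi$ holds when $|\xi-\mathbb E\xi|\le1$. Summing it over the steps gives (RX) and (RY), with constants whose total is at most

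$$B+\eta\sum_{t<T}(a_t+b_t).\tag{17}$$

Here $B$ may depend on $\eta$ and the initial strategies, but not on $T$.

At integer times, $x_s^t$ maximizes $\eta\,x\cdot q_s(t)-D_{\rm KL}(x\|x_s^0)$. Between integer times, each entry of $q_s$ changes by at most one. Thus (L) also holds after increasing $B$, and Eq. (17) bounds the slack.

**Variances.** By Eq. (2),

$$a_t\le\sum_ix_i^{\rm st}w_i^2\le|d|^2+x^{\rm st}(I^c)\le C\Gamma_t .$$

Write $\nabla_yu^{\rm st}=g+\zeta$, where $\zeta_j=\sum_k(1-\gamma_k)\,x^{k,j}\cdot w$. Jensen's inequality gives

$${\rm Var}_y(\zeta)\le n^2\sum_ix_i^{\rm st}w_i^2\le C\Gamma_t .$$

An MWU step from $p$ with a bounded payoff vector $\xi$ changes $p_i$ by $\eta p_i(\xi_i-p\cdot\xi)$, up to an error of total size at most $C\eta^2{\rm Var}_p(\xi)$. The squared length of the step is also at most $C\eta^2{\rm Var}_p(\xi)$. Since $u^{\rm st}$ is a polynomial, Taylor's theorem gives, for small $\eta$,

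$$u^{\rm st}_{t+1}-u^{\rm st}_t\le\eta a_t-\eta\,{\rm Cov}_y(g,g+\zeta)+C\eta^2(a_t+b_t)\le C\eta\Gamma_t-\tfrac\eta4b_t .$$

The last inequality uses ${\rm Cov}_y(g,g+\zeta)\ge\frac12b_t-\frac12{\rm Var}_y(\zeta)$. Summing and using $|u^{\rm st}|\le1$, we obtain

$$\eta\sum_{t<T}b_t\le8+C\eta G.\tag{18}$$

**Convergence.** Eqs. (17) and (18) and part 1 of Thm. 3 give $G\le C(B+8)+C\eta G$. Choose $\eta_0$ so that also $C\eta_0\le1/2$. Then $\sum_t\Gamma_t$ and $\sum_tb_t$ are finite. Hence $y\to y^*$, $x^{\rm st}(I^c)\to0$, and $g_j-g_{j'}\to0$ for $j,j'\in J$. The final argument of Appendix A.4 now gives $x^{\rm st}\to x^*$. ∎
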